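\documentclass{amsart}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{stmaryrd}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\assign}{\leftarrow}
\newcommand{\ZZ}{\mathbf{Z}}
\newcommand{\RR}{\mathbf{R}}
\newcommand{\CC}{\mathbf{C}}
\newcommand{\CCxx}{\CC \llbracket x \rrbracket}
\newcommand{\fourier}{\mathcal{F}}
\newcommand{\nega}{\mathcal{G}}
\newcommand{\val}[1]{\langle #1 \rangle}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title[Square roots and reciprocals with two transforms]{Boolean circuits for the square root and reciprocal at the cost of two transforms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $F(n)$ be the Boolean circuit cost of Fourier transforming $n$ bits of data, with no padding of length or precision. We show that the reciprocal and the square root of an $n$-bit number in $[1/4,1]$ each cost at most $2F(n)+O(n(\log\log n)^3)$. An integer product, or a division with remainder, costs at most $4F(n)$ with the same error term. Under the usual regularity assumptions on transforms, standard FFT multiplication costs $M(n)\sim 12F(n)$. The reciprocal and square root then cost at most $(1/6+o(1))M(n)$, half of our bound for multiplication itself. The best published constant, obtained for power series, is $5/4$. We also prove two-transform bounds, again for Boolean circuits, for power series modulo an odd integer in a wide range of sizes, and for well-conditioned complex power series at finite precision.
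\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Newton's method computes a reciprocal or a square root within a constant multiple of the cost $M(n)$ of a standard FFT multiplication. A long line of work has asked how small the constant can be. For series in $\CCxx$, Harvey \cite{harvey} obtained $13/9$ for the reciprocal and $4/3$ for the square root, building on the blockwise methods of Bernstein \cite{bernstein} and van der Hoeven \cite{vdh}. Sergeev \cite{sergeev} reached $5/4$ for both, and van der Hoeven's constant for the quotient is $5/3$. These are the best published values known to us. Harvey suggested that his constants should carry over to integers and real numbers. He later showed that a truncated integer product costs $(3/4+o(1))M(n)$ \cite{truncated}.

These algorithms save work by reusing transforms. They still return to the coefficients between one multiplication and the next, in order to truncate and, in the case of integers, to propagate carries. They also pad each transform to make room for the product. In this paper we show that Boolean circuits need neither the return trips nor the padding. Each operand is transformed once, each result is transformed back once, and everything in between has nearly linear cost.

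Let $F(n)$ be the cost of transforming $n$ bits without padding, as defined in Section \ref{sec:notation}. Consider any fixed program built from the four arithmetic operations and square roots, on inputs that keep its values bounded and its divisors and radicands away from zero. If it has $k$ inputs and $l$ outputs, we evaluate it to $n$ bits at cost
\[ (k+l)F(n)+O(n(\log\log n)^3) \]
(Theorem \ref{thm:real}). The leading term does not depend on the number of operations. In particular the reciprocal and square root cost $2F(n)$, and the quotient costs $3F(n)$, up to this error term. For exact integer arithmetic we obtain $4F(n)$ for the product and for division with remainder, and $3F(n)$ for truncated products and for the square root with remainder (Theorem \ref{thm:int}).

These bounds hold for any choice of Fourier transform circuits. To compare them with earlier work we make the customary regularity assumptions, under which $M(n)\sim 12F(n)$. The truncated product of \cite{truncated} then costs $9F(n)$. Sergeev's constant would give $15F(n)$ if it were transferred to integers, and more than $11F(n)$ even with a further saving of one quarter. Our bound for the reciprocal and square root is one sixth of $M(n)$, and one half of our own bound for multiplication. Division with remainder becomes as cheap as that multiplication. The count of two transforms is optimal among algorithms whose operand and result pass through transforms (see the remark after Theorem \ref{thm:real}).

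Power series behave in the same way. Modulo an odd integer $q$, the reciprocal and square root to order $n$ require $(2+o(1))n\log_2 n$ additions modulo $q$. The remaining gates are negligible when $(\log\log n)^4\le\log q\le 2^{\sqrt{\log n}}$ (Theorem \ref{thm:modq}). For well-conditioned series in $\CCxx$ at finite precision, we transform the $n$ coefficients once in each direction (Theorem \ref{thm:complex}). Sergeev's algorithms use the equivalent of $15/2$ transforms of length $n$.

The proofs rest on a factorization of the Fourier transform into an integer matrix $H$ and a unitary matrix that is cheap to apply approximately. The unitary factor lets us multiply polynomials given by their images under $H$. Since $H$ is integral and has an inverse with small denominators, we can also round, carry and reduce modulo $q$ on these images.

The two factors come from known ideas. The matrix $H$ is an iterated polynomial transform of Nussbaumer and Quandalle \cite{nq}. The unitary factor moves evaluation points along the unit circle, a task for which Dutt and Rokhlin \cite{dr} used the fast multipole method. Edelman, McCorquodale and Toledo \cite{emt} used this to reorganize the FFT so as to save communication. The closest precedent in bit complexity is the multiplication algorithm of Harvey and van der Hoeven \cite{hvdh}, which combines Gaussian resampling with polynomial transforms. Our blockwise framework is that of \cite{vdh,harvey}.

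Our methods depend on rounding. They give no improvement in the model of \cite{harvey,sergeev}, which counts exact ring operations in $\CC$. We also make no claim for Turing machines, where permuting data is not free, or about practical running times.

\section{Notation and complexity assumptions}
\label{sec:notation}

The \emph{cost} of a computation is the size of a Boolean circuit of bounded fan-in that performs it. Constants are built into the circuit. We write $\lg n=\lceil\log_2 n\rceil$ and $e(u)=\exp(2\pi\sqrt{-1}\,u)$, and we take $n$ to be large. For a vector or polynomial $a$, the largest modulus of an entry or coefficient is $\|a\|$.

Multiplying $k$-bit integers costs $O(k\log k)$ \cite{hvdh}. By Newton's method, so do $k$-bit division and square root \cite{bz}. By Kronecker substitution, a convolution of length $s\le 2^p$ with $O(p)$-bit entries costs $O(sp\log(sp))$. If one factor is supported on $L$ consecutive positions, cutting the other into pieces of length $L$ reduces this to $O(sp\log(Lp))$.

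Given a precision parameter $p$, we say that a linear map can be \emph{applied} at cost $O(Z)$ if the following holds for every constant $c$. There is a circuit of size $O(Z)$ that takes a fixed-point vector, with $cp$ bits on each side of the binary point, and returns its image with error at most $2^{-cp}$. Whenever we compose such maps, or multiply their outputs, errors are magnified by at most $2^{O(p)}$. This is absorbed by increasing $c$.

Let $m$ be a power of two. For $\deg a<m$, let $\fourier_m(a)$ and $\nega_m(a)$ be the vectors of values of $a$ at the roots of $x^m-1$ and $x^m+1$ respectively. Fix any family of circuits for the real Fourier transform and its inverse. The forward circuit takes real $a$ with $\|a\|\le1$ and $p$ fractional bits, and returns $\fourier_m(a)/m$. The inverse circuit takes a conjugate-symmetric $v$ with $\|v\|\le1$ and $p$ fractional bits, and returns $\fourier_m^{-1}(v)$. Both may err by $2^{1-p}$ in each entry. Let $T(m,p)$ be the larger of their sizes.

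For $n$-bit numbers we use the parameters
\begin{equation}
\label{eq:params}
 b=(\lg n)^2,\qquad p=b+4\lg n,\qquad r=\lceil n/(bm)\rceil+1,
\end{equation}
where $m$ is the largest power of two not exceeding $n/(b\lg n)$. We define
\[ F(n)=r\,T(m,p). \]
Here $r=\Theta(\log n)$ and $rmp=(1+o(1))n$, so these $r$ transforms together handle $(1+o(1))n$ bits.

The following \emph{regularity assumptions} are used only for comparisons with earlier work. First, as in \cite[\S2.3]{truncated}, the cost per bit is asymptotically the same for all transforms of suitably smooth length that have precision $\Theta(\log^2 n)$ and handle between $n/\log^2 n$ and $O(n)$ bits. Second, $F(n)/(n(\log\log n)^3)\to\infty$. Standard multiplication uses three transforms of length about $2n/b$ and precision about $2b$, which gives $M(n)\sim12F(n)$.

Finally, as in \cite{harvey}, we write $A=A_{[0]}+A_{[1]}X+\cdots$ with $X=x^m$ and $\deg A_{[i]}<m$. The coefficient of $x^i$ in $A$ is $A_i$.

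\section{Factoring the Fourier transform}
\label{sec:factor}

We begin by rotating the evaluation points at much less than the cost of a transform.

\begin{lem}
\label{lem:rotate}
Let $s\le2^p$ be a power of two, let $\omega=e(1/s)$, and fix $\alpha,\alpha'\in\CC$ of modulus $1$. The map $(a(\alpha\omega^j))_j\mapsto(a(\alpha'\omega^j))_j$, where $\deg a<s$, is unitary and can be applied at cost $O(sp\log p)$.
\end{lem}
\begin{proof}
After replacing $a(x)$ by $a(\alpha x)$ and renumbering the outputs, we may take $\alpha=1$ and $\alpha'=e(\lambda/s)$ with $0\le\lambda<1$. Put $v=\fourier_s(a)$. For a function $W$ on $\RR/\ZZ$, let $D_W$ be the map on $v$ induced by $a_i\mapsto W(i/s)a_i$. We must apply $D_w$, where $w(u)=e(\lambda u)$ for $0\le u<1$. This map is unitary because $|w|=1$. It is a cyclic convolution, so the lemma holds for $s\le p^5$. Assume from now on that $s>p^5$ and that $p$ is large.

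Put $L=p^4$. If $W(u)=\sum_{|l|\le L}W_l\,e(lu)$, then $(D_Wv)_j=\sum_l W_l v_{j+l}$. For bounded $W$ of this form, $D_W$ can therefore be applied at cost $O(sp\log p)$. We approximate $w$ by such a function away from its discontinuity, and treat the remaining coefficients with a short transform.

Let $K$ be the power of two with $p\le K<2p$, and put $\delta=1/(4K)$. Let $\kappa$ be the multiple of $\cos^{2L}(\pi u)$ that has integral $1$ on $\RR/\ZZ$. It is a trigonometric polynomial of degree $L$. We have $\int_0^1\cos^{2L}(\pi u)\,du=4^{-L}\binom{2L}{L}\ge1/(2L+1)$, and $\cos^2(\pi u)\le1-4\delta^2$ for $\delta\le|u|\le1/2$. Hence the mass of $\kappa$ outside $[-\delta,\delta]$ is at most
\[ \eta=(2L+1)\exp(-p^2/16), \]
which is eventually smaller than $2^{-cp}$ for every $c$. Define
\[ \sigma=\int_{-\delta}^{\delta}\kappa(u)e(-\lambda u)\,du,\qquad
 W=\sigma^{-1}\,\kappa*w,\qquad B=\kappa*\mathbf 1_{[-2\delta,2\delta]}. \]
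The number $\sigma$ is real and at least $1/2$, so $|W|\le2$. Also $0\le B\le1$. Both functions have degree at most $L$, and
\[ \begin{aligned}
 W(u)&=w(u)+O(\eta) &&\text{if }\dist(u,\ZZ)\ge\delta,\\
 B(u)&=1+O(\eta) &&\text{if }\dist(u,\ZZ)\le\delta,\\
 B(u)&=O(\eta) &&\text{if }\dist(u,\ZZ)\ge3\delta.
\end{aligned} \]

Let $I$ be the set of $i\in\ZZ/s\ZZ$ with $\dist(i/s,\ZZ)\le\delta$. If $i\in I$, then every other $j\in\ZZ/s\ZZ$ congruent to $i$ modulo $s/K$ satisfies $\dist(j/s,\ZZ)\ge 1/K-\delta=3\delta$.

Compute $D_Bv$, keep every $K$th entry, and perform an inverse transform of length $s/K$. The result is the vector $(B(i/s)a_i)_i$ summed over residue classes modulo $s/K$. For $i\in I$, its entry in the class of $i$ is $a_i+O(K\eta\|a\|)$. Multiply that entry by $(w-W)(i/s)$, and set to zero the entries in classes that miss $I$. Call the resulting vector $d$.

Transform $d$ with length $s/K$, multiply by $K$, and insert $K-1$ zeros after each entry. This gives the length-$s$ transform of the periodic extension of $d$. Apply $D_B$ to it. Up to an error $O(K\eta\|a\|)$ in each coefficient, we now hold the transform of the vector that equals $(w-W)(i/s)a_i$ on $I$ and vanishes elsewhere. Adding $D_Wv$ gives $D_wv$ to the required accuracy.

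We used three short convolutions and two transforms of length $s/K$. With the radix-$2$ FFT the transforms cost $O((s/K)\log s\cdot p\log p)$, and $\log_2 s\le K$.
\end{proof}

\begin{lem}
\label{lem:factor}
For each power of two $m$ there are an integer matrix $H_m$ and a unitary matrix $Q_m$ such that
\[ \nega_m=Q_mH_m,\qquad H_mH_m^{\mathsf T}=m\,\mathrm{Id}. \]
Multiplication by $H_m$ or $H_m^{\mathsf T}$ takes $m\log_2m$ additions and subtractions. If $4\le m\le2^p$, then $Q_m$ and $Q_m^{-1}$ can be applied at cost $O(mp\log p\log\log m)$.
\end{lem}
\begin{proof}
Take $H_1=Q_1=1$. For $m\ge2$ write $m=st$ with $s=t$ or $s=2t$. Decompose the input as $a(x)=\sum_{i<s}x^ia_i(x^s)$ with $\deg a_i<t$, and view the $a_i$ in $\ZZ[y]/(y^t+1)$. In this ring $\xi=y^{2t/s}$ satisfies $\xi^{s/2}=-1$, so a radix-$2$ FFT computes
\[ g_j=\sum_{i<s}\xi^{ij}a_i\qquad(0\le j<s). \]
Define $H_ma$ to be the concatenation of $H_tg_0,\ldots,H_tg_{s-1}$.

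Multiplication by $\xi$ is a signed permutation of coefficients. Each of the $\log_2s$ layers of the FFT therefore replaces disjoint pairs of integers $(u,v)$ by $(u\pm v,u\mp v)$. Such a layer, and also its transpose, takes $m$ additions and subtractions, and its matrix $\Lambda$ satisfies $\Lambda\Lambda^{\mathsf T}=2\,\mathrm{Id}$. By induction $H_m$ consists of $\log_2m$ such layers. This proves the claims about $H_m$.

To define $Q_m$, first apply $Q_t$ to each $H_tg_j$. This gives $g_j(\theta)$ for all $j$ and all $\theta$ with $\theta^t=-1$. Fix $\theta$ and put $h(x)=\sum_{i<s}a_i(\theta)x^i$, so that $g_j(\theta)=h(\theta^{2tj/s})$. Since $\theta$ has order $2t$, the points $\theta^{2tj/s}$ are the $s$th roots of unity in some order. Lemma \ref{lem:rotate} converts these values to the values of $h$ at the roots $z$ of $z^s=\theta$. At such a point $h(z)=a(z)$. As $\theta$ varies, $z$ runs over all roots of $x^m+1$.

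Since $t\le\sqrt m$, the recursion has $O(\log\log m)$ levels. Each level consists of permutations and of rotations of total length $m$. It is thus unitary, and it or its inverse can be applied at cost $O(mp\log p)$.
\end{proof}

We abbreviate $H_m$ to $H$. The identity $H^{-1}=H^{\mathsf T}/m$ and the equality $\|Ha\|_2=\sqrt m\,\|a\|_2$ give
\begin{equation}
\label{eq:lattice}
 m\ZZ^m\subseteq H\ZZ^m,\qquad \|a\|\le\|Ha\|\le m\|a\|.
\end{equation}

\begin{lem}
\label{lem:convert}
Let $a\in\ZZ^m$ with $\|a\|\le2^w$, and let $p\ge w+2\log_2m+6$. Each of $a$ and $Ha$ can be computed exactly from the other at cost $T(m,p)+O(mp\log p\log\log m)$.
\end{lem}
\begin{proof}
The forward circuit, run on $2^{-w}a$, gives $\fourier_m(a)$ with error at most $1/32$ in the Euclidean norm. Rotate to $\nega_m(a)$, apply $Q_m^{-1}$, and round to integers. Both maps are unitary, so the result is $Ha$.

Conversely, applying $Q_m$ and a rotation to $Ha$ gives $\fourier_m(a)$. Divide by $2^{w+1}m$, round to a conjugate-symmetric vector with $p$ fractional bits, and run the inverse circuit. After rescaling we have $a$ with error at most $2^{w+3-p}m<1/2$, and we round.
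\end{proof}

\section{Blockwise arithmetic on images}
\label{sec:block}

The \emph{image} of $A\in\ZZ[x]$ is the list of integer vectors $HA_{[0]},HA_{[1]},\ldots$. Images are always held exactly. In this section $m,r,p$ are any parameters with $4\le m\le2^p$ and $r=O(p)$. All polynomials have $O(r)$ blocks and $O(p)$-bit coefficients. Put
\[ E=rmp\log p\log\log m. \]

\begin{lem}
\label{lem:product}
Given the images of $A$ and $B$, we may compute at cost $O(E)$ the coefficient $A_0$ and the images of $A\pm B$ and $AB$. For any $j$ fixed in advance, we may also compute at this cost the images of $A\bmod x^j$ and of the polynomial quotient $\lfloor A/x^j\rfloor$.
\end{lem}
\begin{proof}
Sums and differences are immediate. The coefficient $A_0$ is the first entry of $H^{\mathsf T}(HA_{[0]})/m$, a single inner product.

For the product, write
\[ \sum_{i+j=k}A_{[i]}B_{[j]}=P_k+XP_k',\qquad \deg P_k,\deg P_k'<m, \]
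so that $(AB)_{[k]}=P_k+P_{k-1}'$. Apply $Q_m$ to obtain $\nega_m$ of every block of $A$ and $B$, and rotate to obtain $\fourier_m$ of every block. At each of these $2m$ points, convolve the sequence of values of the $A_{[i]}$ with that of the $B_{[j]}$. Each convolution has length $O(r)$ and costs $O(rp\log p)$. We now know $\nega_m(P_k-P_k')$ and $\fourier_m(P_k+P_k')$ for all $k$. Rotate the latter to $\nega_m(P_k+P_k')$. Sums and differences then give $\nega_m((AB)_{[k]})$. Applying $Q_m^{-1}$ gives the integer vector $H(AB)_{[k]}$ with error less than $1/2$, and we round.

Finally write $j=km-i$ with $0\le i<m$. Multiplying by $x^i$, whose image is a constant, and discarding the first $k$ blocks gives $\lfloor A/x^j\rfloor$. Then $A\bmod x^j=A-x^j\lfloor A/x^j\rfloor$.
\end{proof}

The next lemma replaces coefficientwise division with remainder. The remainder is larger than usual by a factor of at most $m$, which will be harmless.

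\begin{lem}
\label{lem:split}
Let $\mu$ be a positive integer of $O(p)$ bits. Given the image of $P$, we may compute at cost $O(E)$ the images of polynomials $U,V\in\ZZ[x]$, with no more blocks than $P$, such that
\[ P=\mu U+V,\qquad \|V\|\le\mu m/2. \]
\end{lem}
\begin{proof}
For each block, round the entries of $HP_{[k]}/\mu$ to the nearest multiples of $m$. By \eqref{eq:lattice} the resulting vector equals $HU_{[k]}$ for some integer vector $U_{[k]}$. Put $V=P-\mu U$. Then $\|HV_{[k]}\|\le\mu m/2$, and \eqref{eq:lattice} gives the bound on $V$.
\end{proof}

\section{Reciprocal and square root}
\label{sec:real}

In this section and the next we use the parameters \eqref{eq:params}, so that $E=O(n(\log\log n)^2)$. Put $\beta=2^b$. A polynomial $A\in\ZZ[x]$ represents the real number $\val A=A(1/\beta)$. We call $A$ \emph{reduced} if $\|A\|\le\beta m$. Lemma \ref{lem:convert} applies to the blocks of a reduced polynomial. Converting $r$ such blocks in either direction therefore costs $F(n)+O(E)$. A single block can also be converted by additions alone, at cost $O(mp\log m)=O(n)$.

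\begin{lem}
\label{lem:carry}
Suppose that $\|P\|\le\beta^3$ and $|\val P|\le\beta$. From the image of $P$ we may compute at cost $O(E)$ the image of a reduced polynomial that has the same value and no more blocks.
\end{lem}
\begin{proof}
Write $P=\beta U+V$ by Lemma \ref{lem:split}, and use Lemma \ref{lem:product} to form
\[ P^*=V+\beta U_0+\lfloor U/x\rfloor. \]
Then $\val{P^*}=\val P$. For $i\ge1$ we have $P_i^*=V_i+U_{i+1}$, and hence
\[ |P^*_i|\le\beta m/2+m/2+|P_{i+1}|/\beta. \]
After one pass the nonconstant coefficients are thus at most $2\beta^2$. After a second pass they are at most $\beta m/2+m/2+2\beta\le\beta m$. The constant coefficient is then at most $|\val P|+\beta m/(\beta-1)\le\beta m$.
\end{proof}

Let $A$ and $B$ be reduced, with $r$ blocks and bounded values. Then $\|AB\|\le rm^3\beta^2\le\beta^3$. Discarding all but the first $r$ blocks of $AB$ changes its value by at most
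\[ \epsilon=2\beta^{3-rm}\le 2\beta^{3-m}2^{-n}. \]
Lemmas \ref{lem:product} and \ref{lem:carry} therefore provide addition, subtraction and multiplication of bounded real numbers, held as images of reduced polynomials with $r$ blocks. Each operation has error at most $\epsilon$ and cost $O(E)$. Algorithm \ref{algo:newton} runs Newton's iteration in this arithmetic.

\begin{algorithm}
\caption{Reciprocal ($k=1$) or reciprocal square root ($k=2$)}
\label{algo:newton}
\KwIn{the image of a reduced $A$ with $r$ blocks, where $a=\val A\in[1/C,C]$}
\KwOut{the image of a reduced $Y$ with $r$ blocks, where $\val Y=a^{-1/k}+O(\epsilon)$}
\medskip
Recover $A_{[0]}$ from its image\;
$y\assign\val{A_{[0]}}^{-1/k}$, to $m-1$ fractional digits in base $\beta$\;
Compute the image of the polynomial formed by the digits of $y$\;
\For{$0\le j<\lg r+2$}{
 $y\assign y+y(1-ay^k)/k$, computed on images\;
}
\end{algorithm}

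\begin{prop}
\label{prop:newton}
For any constant $C$, Algorithm \ref{algo:newton} is correct and has cost $O(n(\log\log n)^3)$.
\end{prop}
\begin{proof}
The first three lines act on a single block of $O(n/\log n)$ bits, so ordinary arithmetic performs them at cost $O(n)$. Since $|a-\val{A_{[0]}}|\le2m\beta^{1-m}$, the residual $\rho=1-ay^k$ then satisfies $|\rho|\le\beta^{-m/2}$.

An exact Newton step replaces $\rho$ by $\rho^2$ if $k=1$, and by $(3\rho^2+\rho^3)/4$ if $k=2$. The computed step therefore gives a residual of at most $\rho^2+O(\epsilon)$ in absolute value, and $y$ stays positive and bounded. After $\lg r+2$ steps the residual is at most $(2\beta^{-m/2})^{4r}+O(\epsilon)=O(\epsilon)$. The loop costs $O(E\log r)$.
\end{proof}

\begin{thm}
\label{thm:real}
Fix a constant $C$ and a straight-line program with $k$ inputs and $l$ outputs, using rational constants and the operations $+$, $-$, $\times$, $\div$, $\sqrt{\phantom{x}}$. Consider inputs with $n$ fractional bits for which all values in the program lie in $[-C,C]$, and all divisors and radicands are at least $1/C$. The outputs may be computed with error less than $2^{-n}$ at cost
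\[ (k+l)F(n)+O(n(\log\log n)^3). \]
In particular, the reciprocal and square root of a number in $[1/4,1]$ each cost at most $2F(n)+O(n(\log\log n)^3)$.
\end{thm}
\begin{proof}
The base-$\beta$ digits of an input form a reduced polynomial with $r$ blocks. Compute its image. Run the program on images, using Algorithm \ref{algo:newton} and the identities $u/a=u\cdot a^{-1}$ and $\sqrt a=a\cdot a^{-1/2}$. Every operation is Lipschitz near the permitted values, so the final errors are $O(\epsilon)$. Convert each output back to a reduced polynomial $Y$. Its coefficients have fewer than $2b$ bits, so the binary expansion of $\val Y$ is obtained by a bounded number of additions of $O(n)$-bit integers.
\end{proof}

\begin{rem}
For the reciprocal or square root on $[1/4,1]$, there are $2^{n-O(1)}$ inputs no two of which share an acceptable output. Suppose that an algorithm sees its operand only through forward transforms, and forms its result only from the outputs of inverse transforms. The transforms at each end must then carry at least $n-O(1)$ bits. In this restricted sense the constant $2$ is optimal. We claim no lower bound for general circuits.
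\end{rem}

\section{Products and remainders}
\label{sec:int}

\begin{thm}
\label{thm:int}
Up to an additional $O(n(\log\log n)^3)$, the following costs suffice.
\begin{enumerate}
\item The product of two $n$-bit integers costs $4F(n)$. Its low $n$ bits, or its high $n$ bits to within one unit, cost $3F(n)$.
\item For $0\le u<2^{2n}$ and $2^{n-1}\le v<2^n$, the quotient and remainder of $u$ by $v$ together cost $4F(n)$.
\item For $2^{2n-2}\le u<2^{2n}$, the integers $s=\lfloor\sqrt u\rfloor$ and $u-s^2$ together cost $3F(n)$.
\end{enumerate}
\end{thm}
\begin{proof}
Put $\ell=\lceil n/b\rceil$ and $d=\ell b-n<b$. Suppose that we hold the images of reduced polynomials $A,B$ of degree at most $\ell$ and of bounded value. Then $\beta^\ell\val A$ and $\beta^\ell\val B$ are integers. Lemmas \ref{lem:product} and \ref{lem:carry} give the image of a reduced $P$, with at most $2r$ blocks, such that their product is exactly $\sum_iP_i\beta^{2\ell-i}$. Converting all of $P$ yields this product at cost $2F(n)+O(E)$. The terms with $i\le\ell-2$ are multiples of $\beta^{\ell+2}$, and the other terms occupy $r+O(1)$ blocks. We can therefore obtain the product modulo $\beta^{\ell+2}$ at cost $F(n)+O(E)$.

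Adding two forward conversions proves (1) for the full and low products. The high product is a case of Theorem \ref{thm:real}.

For (2), multiply $u$ and $v$ by $2^d$, which preserves the quotient and scales the remainder. Put $a=v/\beta^\ell\in[1/2,1)$ and $c=\lfloor u/\beta^\ell\rfloor/\beta^\ell$. Compute the images of their digit polynomials, at cost $2F(n)+O(E)$. As in Theorem \ref{thm:real}, compute the image of a reduced $Y$ with $\val Y=c/a+O(\epsilon)$. Replace $Y$ by $Y\bmod x^{\ell+1}$, which changes its value by $O(m\beta^{-\ell})$. Then
\[ z=\beta^\ell\val Y=u/v+O(m) \]
is an integer. Recovering $z$ and $zv\bmod\beta^{\ell+2}$ costs a further $2F(n)+O(E)$. Since $u-zv=O(m\beta^\ell)$, the residue determines $u-zv$.

The correction $\lfloor(u-zv)/v\rfloor$ has $O(\log n)$ bits. We estimate it to within $O(1)$ from leading bits, subtract the corresponding multiple of $v$, and finish with $O(1)$ conditional additions. Multiplying an $O(n)$-bit integer by an $O(b)$-bit integer costs $O(n\log b)$, so this step is within the error term.

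For (3), put $u'=4^du$ and $c=\lfloor u'/\beta^\ell\rfloor/\beta^\ell\in[1/4,1)$. One forward conversion leads, as above, to the image of a reduced $Y$ of degree at most $\ell$ with $z=\beta^\ell\val Y=\sqrt{u'}+O(m)$. Two further conversions of $r+O(1)$ blocks give $z$ and $z^2\bmod\beta^{\ell+2}$, and hence $u'-z^2$. We have $\sqrt{u'}-z=(u'-z^2)/(2z)+O(1)$. A short correction as before thus gives $s'=\lfloor\sqrt{u'}\rfloor$ and $u'-s'^2$. Finally $s'=2^ds+t$ with $0\le t<2^d$, and
\[ 4^d(u-s^2)=(u'-s'^2)+2ts'-t^2. \]
This last step also costs $O(n\log b)$.
\end{proof}

\begin{rem}
Recent preprints give algorithms below $n\log n$ for the exact Fourier transform and for integer multiplication \cite{openai-dft,openai-mul}. Theorems \ref{thm:real} and \ref{thm:int} are reductions, so any faster Boolean circuit for the transform may be substituted in them. If some choice gave $F(n)=O(n(\log\log n)^3)$, then every operation above, including multiplication, would have circuits of that size.
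\end{rem}

\section{Power series}
\label{sec:series}

To compute to order $n$, we now let $m$ be the largest power of two not exceeding $n/\lg n$, and put $r=\lceil n/m\rceil$. Thus $r=\Theta(\log n)$ and $rm=(1+o(1))n$.

\begin{thm}
\label{thm:modq}
Let $q\ge3$ be odd, let $p=\lg(qn)$, and let $f=1+f_1x+\cdots$ be a power series over $\ZZ/q\ZZ$. Each of $f^{-1}$ and $f^{1/2}$ may be computed to order $n$ using $(2+o(1))n\log_2n$ additions and subtractions modulo $q$, together with
\[ O(np\log p\,(\log\log n)^2) \]
further gates. The same holds with $3$ in place of $2$ for a quotient $g/f$, and with $4$ for the full product of two polynomials of degree less than $n$. If $(\log\log n)^4\le\log q\le2^{\sqrt{\log n}}$, the further gates number $o(n\log n\log q)$.
\end{thm}
\begin{proof}
Represent a series by the image of any lift to $\ZZ[x]$ whose coefficients are at most $qm$ in absolute value. To obtain such an image for an input, compute $Hf_{[i]}$ modulo $q$ for each block. This takes $rm\log_2m$ additions and subtractions in all. As $q$ is odd, each entry lifts to a multiple of $m$ in $[0,qm)$. By \eqref{eq:lattice} the lifted vectors are the image of an integer polynomial with coefficients less than $qm$ in absolute value. That polynomial is congruent to $f$, because $H$ is invertible modulo $q$. To recover an output, reduce its image modulo $q$, apply $H^{\mathsf T}$ to each block, and divide by $m$ modulo $q$. This takes $m\log_2m$ additions and subtractions per block.

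To add or multiply, use Lemma \ref{lem:product}, then apply Lemma \ref{lem:split} with $\mu=q$ and keep $V$. This costs $O(E)$ and is exact modulo $q$. It already proves the claim for products. For the other operations we discard all blocks after the first $r$.

For $k=1$ or $2$, compute $y=f^{-1/k}\bmod x^m$ and its image by ordinary arithmetic, at cost $O(mp\log(mp))=O(E)$. Each step $y\assign y+y(1-fy^k)/k$ doubles the number of correct terms, so $\lg r$ steps on images suffice. One more multiplication gives $f^{1/2}$ or $g/f$. The work on images costs $O(E\log r)$, which is the stated bound. The last assertion follows on treating the cases $q\le n$ and $q>n$ separately.
\end{proof}

In the complex case we count one complex transform as two real ones.

\begin{thm}
\label{thm:complex}
Let $f=1+f_1x+\cdots\in\CCxx$ have coefficients with $w$ fractional bits, and let $k\in\{1,2\}$. Suppose that the first $n$ coefficients of $f$ and of $f^{-1/k}$ have modulus at most $2^\gamma$, where $\gamma\ge0$ and $(\gamma+\log n)\log n=o(w)$. Then $f^{-1}$ (for $k=1$) or $f^{1/2}$ (for $k=2$) may be computed to order $n$, with error at most $2^{-w}$ in each coefficient, using $2r$ complex transforms of length $m$ and precision $(1+o(1))w$, together with $O(nw\log w\,(\log\log n)^2)$ further gates.
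\end{thm}
\begin{proof}
Put $w'=w+\lceil c(\gamma+\log n)\log n\rceil$ for a large constant $c$. Represent a series by $2^{-w'}$ times a polynomial over the Gaussian integers, and hold the images of its real and imaginary parts. After each product, apply Lemma \ref{lem:split} with $\mu=2^{w'}$ and keep $U$. This introduces an error of at most $m2^{-w'}$ in each coefficient.

Run the iteration $y\assign y+y(1-fy^k)/k$ from $y=1$, truncating successively modulo $x^2,x^4,\ldots$ and finally $x^n$. If $k=2$, multiply by $f$ at the end and truncate again. The exact iterates are truncations of $f^{-1/k}$, so all exact intermediate coefficients are at most $2^{O(\gamma+\log n)}$. Each of the $O(\log n)$ steps therefore magnifies errors by at most $2^{O(\gamma+\log n)}$. For large $c$ the final error is at most $2^{-w}$.

Perform the steps up to order $m$ on coefficients, at cost $O(mw\log(mw))$, and convert the resulting block by additions. Perform the remaining $O(\log r)$ steps on images. The integer coefficients of the input and the output have $(1+o(1))w$ bits. Lemma \ref{lem:convert} therefore converts each of them with $r$ complex transforms of precision $p=(1+o(1))w$. All other work costs $O(E\log r)$.
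\end{proof}

\begin{rem}
Lemma \ref{lem:rotate} is an approximation. Suppose that the same rotation could be performed exactly with $o(s\log s)$ ring operations in $\CC$. One could then multiply and truncate blocks on the Fourier side in the algebraic model too, and hope for a two-transform reciprocal there. We do not know whether an exact rotation can be made negligible compared with the best exact transform.
\end{rem}

\begin{thebibliography}{EMT99}

\bibitem[Ber04]{bernstein}
D.~J. Bernstein, \emph{Removing redundancy in high-precision Newton iteration}, manuscript, 2004.

\bibitem[BZ10]{bz}
R.~P. Brent and P.~Zimmermann, \emph{Modern computer arithmetic}, Cambridge University Press, 2010.

\bibitem[DR95]{dr}
A.~Dutt and V.~Rokhlin, \emph{Fast Fourier transforms for nonequispaced data, II}, Appl. Comput. Harmon. Anal. \textbf{2} (1995), 85--100.

\bibitem[EMT99]{emt}
A.~Edelman, P.~McCorquodale and S.~Toledo, \emph{The future fast Fourier transform?}, SIAM J. Sci. Comput. \textbf{20} (1999), 1094--1114.

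\bibitem[Har11]{harvey}
D.~Harvey, \emph{Faster algorithms for the square root and reciprocal of power series}, Math. Comp. \textbf{80} (2011), 387--394.

\bibitem[Har17]{truncated}
D.~Harvey, \emph{Faster truncated integer multiplication}, arXiv:1703.00640.

\bibitem[HH21]{hvdh}
D.~Harvey and J.~van der Hoeven, \emph{Integer multiplication in time $O(n\log n)$}, Ann. of Math. (2) \textbf{193} (2021), 563--617.

\bibitem[Hoe10]{vdh}
J.~van der Hoeven, \emph{Newton's method and FFT trading}, J. Symbolic Comput. \textbf{45} (2010), 857--878.

\bibitem[NQ78]{nq}
H.~J. Nussbaumer and P.~Quandalle, \emph{Computation of convolutions and discrete Fourier transforms by polynomial transforms}, IBM J. Res. Develop. \textbf{22} (1978), 134--144.

\bibitem[Ope26a]{openai-dft}
OpenAI, \emph{An explicit power saving for the exact discrete Fourier transform}, preprint, 2026, \texttt{github.com/openai/math}.

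\bibitem[Ope26b]{openai-mul}
OpenAI, \emph{Integer multiplication below $n\log n$}, preprint, 2026, \texttt{github.com/openai/math}.

\bibitem[Ser10]{sergeev}
I.~S. Sergeev, \emph{Fast algorithms for elementary operations on complex power series}, Discrete Math. Appl. \textbf{20} (2010), 25--60.

\end{thebibliography}

\end{document}
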